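# A realisable MICo distance of bounded rank makes off-policy evaluation tractable under concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that being able to represent the MICo distance is enough for sample-efficient off-policy evaluation, provided that the distance has bounded rank and the data satisfy concentrability. The encoder class may be any finite class of bounded maps. It need not be Bellman complete, and no model of density ratios is required. The algorithm minimises the MICo loss, in inner-product form and with a shortened discount, discards features below a spectral gap, and runs fitted linear TD at the true discount. With rank $m$, concentrability $C$ and horizon $H$, it reaches error $\varepsilon$ from $(CH)^{O(m)}\varepsilon^{-4}$ transitions, times the logarithm of the class size. If the MICo kernel is well conditioned, the bound is polynomial whatever the rank. We prove two lower bounds. Representing only the value function leaves a problem that needs $2^{\Omega(H)}$ transitions, even at rank four and constant concentrability. Representing the MICo distance still leaves one that needs $H^{\Omega(m)}$.

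## 1 Introduction

Deep reinforcement learning (RL) agents learn by regressing onto their own predictions, using data that their current policy did not generate. This can fail even when the network can represent the true value function. The iterates may diverge (Tsitsiklis and Van Roy, 1996), and in the worst case no algorithm succeeds with polynomially many samples (Foster et al., 2022; Jia et al., 2024). Positive results therefore assume more. Most commonly they ask that the function class be closed under the Bellman operator, a property that enlarging a network can destroy.

A more practical response has been to shape the agent's representation. Castro et al. (2021) introduced the MICo distance, which compares states through independently sampled successors, and found that learning it improves a range of off-policy agents. Their motivation was that a behavioural distance says more about the environment than a value function does. Later theory describes the exact distance and its exact embeddings (Castro et al., 2023; Pavse et al., 2025). However, the distance is itself learnt by off-policy bootstrapping, so these results leave open whether it removes the difficulty or only relocates it.

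This paper identifies a setting in which it removes the difficulty. All results assume concentrability, and $m$ denotes the rank of the kernel associated with the distance.

- If a finite encoder class contains an embedding of the distance, then the MICo loss followed by linear TD evaluates the policy from $(CH)^{O(m)}$ samples, up to factors for accuracy and class size. This holds from any initialisation and for any number of states (Theorem 4.2).
- If the learner instead has two candidates for the value function, one of them correct, then exponentially many samples in $H$ can be necessary, even for $m\le4$ (Theorem 3.1).
- The exponent in the first result must grow linearly with $m$ (Theorem 6.2).

Theorem 5.1 extends the guarantee to control, when the kernel is well conditioned, its range is closed under the optimality operator, and the data cover all policies.

The algorithm differs from that of Castro et al. (2021). It parametrises the distance by inner products rather than angles, minimises the loss exactly between target updates, truncates the features, and fits the value afterwards. Most importantly, it learns the distance at a *smaller discount* than the value. A small discount makes bootstrapping stable over an arbitrary class, and because the coupling is independent, it does not change the span of the exact features.

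## 2 Background

**Off-policy evaluation.** Let $\mathcal X$ be the finite set of state-action pairs of a Markov decision process with reward $r:\mathcal X\to[0,1]$ and discount $\gamma\in[\frac12,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ induces a transition matrix $P=P^\pi$ on $\mathcal X$ and a value function $V=\sum_{t\ge0}\gamma^tP^tr$. The learner observes independent transitions $(x,r_x,x')$, where $x$ is drawn from a distribution $\mu$ of full support and $x'\sim P_x$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. For operators, $\|\cdot\|$ is the operator norm, $^*$ the adjoint and $\preceq$ the positive semidefinite order. The orthogonal projections onto a subspace $F$ and its complement are $\Pi_F$ and $\Pi_F^\perp$.

**Coverage.** We assume *concentrability* (cf. Munos and Szepesvári, 2008):
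$$\mu P^t\le C\mu\qquad\text{for all }t\ge0. \tag{1}$$
By Jensen's inequality, this gives $\|P^t\|\le\sqrt C$ for all $t$.

**The MICo distance as a kernel.** The MICo distance at discount $\beta\in(0,1)$ is the solution of
$$U_\beta(x,y)=|r_x-r_y|+\beta\,\mathbb E_{x'\sim P_x,\,y'\sim P_y}[U_\beta(x',y')],$$
with $x'$ and $y'$ independent. Following Castro et al. (2023), we work with the kernel $K_\beta=(1-\beta)^{-1}-U_\beta$.

We identify a kernel $K$ with the operator $f\mapsto\mathbb E_{y\sim\mu}[K(\cdot,y)f(y)]$. Its Hilbert–Schmidt norm $\|K\|_{\rm HS}$ is its norm in $L^2(\mu\otimes\mu)$. We write $f\otimes f$ for the kernel $f(x)f(y)$. Averaging over independent successors sends $K$ to $PKP^*$, so $K_\beta$ is the fixed point of
$$T_\beta K=K_0+\beta PKP^*,\qquad K_0(x,y)=1-|r_x-r_y|. \tag{2}$$
We have $K_0=\int_0^1(\mathbf 1_{r>s}\otimes\mathbf 1_{r>s}+\mathbf 1_{r\le s}\otimes\mathbf 1_{r\le s})\,ds$. Hence the range of $K_0$ consists of the functions of the reward, and $K_0\succeq r\otimes r$ by Jensen's inequality. It follows that
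$$K_\beta=\sum_{t\ge0}\beta^tP^tK_0(P^*)^t\ \succeq\ \sum_{t\ge0}\beta^t\,(P^tr)\otimes(P^tr). \tag{3}$$

**Rank.** The range of a sum of positive semidefinite operators is the sum of their ranges. For every $\beta\in(0,1)$, the range of $K_\beta$ is therefore
$$S=\operatorname{span}\{P^t(f\circ r):t\ge0,\ f:[0,1]\to\mathbb R\}.$$
This space is $P$-invariant and contains $V$. We call $m=\dim S$ the *MICo rank*. It is the smallest width of an encoder $\phi$ with $K_\beta=K_\phi$, where $K_\phi(x,y)=\phi(x)^\top\phi(y)$. For such an *embedding*, $\frac12|\phi(x)-\phi(y)|^2$ is the reduced MICo distance.

The rank is at least the number of distinct rewards, and at most the number of bisimulation classes of $(P,r)$. In particular, it does not grow when independent distractors are added to the state.

## 3 Limitations of value realisability

Bounded rank and concentrability do not by themselves rescue value-based learning, for two reasons.

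**(i) Divergence.** Take the chain $a\to b\to c\to c$ with zero rewards and $\mu=(25,25,1)/51$. Here $m=1$ and $C=51$. Offer the learner two one-dimensional encoders: the constant MICo embedding, and a multiple of $\psi=(1,2,4)$. Then $P\psi=(2,4,4)$, and
$$\|P\psi-2\psi\|^2=\tfrac{16}{51}<\operatorname{Var}_\mu(P\psi),\qquad \langle\psi,P\psi\rangle/\|\psi\|^2=\tfrac{266}{141}.$$
Fitted value iteration over encoders and linear heads, started from $\psi$, thus selects the wrong encoder at every step. It diverges when $\gamma>141/266$. This is a variant of the example of Tsitsiklis and Van Roy (1996).

**(ii) Lack of information.** A learner that can represent only the value function cannot be repaired by a better algorithm.

**Theorem 3.1.** For every integer $H\ge2$ there is a finite family of problems with $m\le4$ and $C=192$, sharing the same known $\mathcal X$, $\mu$ and $r$, with the following properties. The value function of each problem is one of two known functions. Every estimator using at most $2^{H-2}$ transitions has $\|\hat V-V\|>10^{-6}H$ with probability greater than $1/3$ on some member of the family.

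*Proof.* See Section 6. ∎

## 4 Evaluation with the MICo loss

Fix
$$\beta=\frac1{4C},\qquad q=144\,C^2H^2.$$
Let $\Phi$ be a finite class of encoders $\phi:\mathcal X\to\mathbb R^M$ with $|\phi(x)|^2\le2$ for all $x$. The width $M$ is arbitrary. Exact embeddings meet the norm bound, since $K_\beta(x,x)\le4/3$. The data are $2N$ transitions, arranged in $N$ pairs, and $\hat{\mathbb E}$ is the average over these pairs. For $\delta\in(0,1)$, define
$$\varepsilon_\Phi=\min_{\phi\in\Phi}\|K_\phi-K_\beta\|_{\rm HS},\qquad\varepsilon_N=\sqrt{L/N},\qquad L=\ln(5|\Phi|^2/\delta).$$

**Definition 4.1.** Given a tolerance $\eta>0$, *MICo evaluation* has three steps.

1. **Learn the distance.** Put $U_\phi=(1-\beta)^{-1}-K_\phi$. From any $\phi_0\in\Phi$, perform $\lceil3+2\ln N\rceil$ updates
$$\phi_{t+1}\in\arg\min_{\phi\in\Phi}\ \hat{\mathbb E}\Big[\big(|r_x-r_y|+\beta U_{\phi_t}(x',y')-U_\phi(x,y)\big)^2\Big].$$
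Call the result $\phi$.
2. **Truncate.** Let $\tau$ be the smallest of $2\eta,2\eta q,2\eta q^2,\dots$ for which $\hat{\mathbb E}[\phi(x)\phi(x)^\top]$ has no eigenvalue in $(\tau,q\tau]$. Let $\chi(x)$ be the coordinates of $\phi(x)$ along orthonormal eigenvectors with eigenvalue above $q\tau$.
3. **Fit the value.** From any $w_0$, iterate $w_{t+1}=\hat\Sigma^{-1}(\hat b+\gamma\hat Aw_t)$, where
$$\hat\Sigma=\hat{\mathbb E}[\chi(x)\chi(x)^\top],\qquad\hat A=\hat{\mathbb E}[\chi(x)\chi(x')^\top],\qquad\hat b=\hat{\mathbb E}[\chi(x)r_x].$$

If step 2 keeps no coordinates, the estimate is zero.

**Theorem 4.2.** Assume (1), and let $\eta\ge4\varepsilon_\Phi+52\varepsilon_N$. With probability at least $1-\delta$, step 3 converges to a limit $\hat w$ that does not depend on $w_0$, and $\hat V=\hat w^\top\chi$ satisfies the following.

(a) $\ \|\hat V-V\|\le19\,CH\,(48\,C^{3/2}H^2)^m\sqrt\eta$.

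(b) Let $\Lambda$ be the smallest non-zero eigenvalue of $K_\beta$. If $\eta\le\Lambda/(300C^2H^2)$, then $\|\hat V-V\|\le19\,CH^2\sqrt{\eta/\Lambda}$.

In particular, if $\Phi$ contains an embedding of $K_\beta$, then $N=(CH)^{O(m)}\varepsilon^{-4}L$ pairs give error $\varepsilon$. Each problem of Theorem 3.1 can thus be solved from polynomially many samples, given such a class of bounded size. The separation is between two kinds of prior knowledge about the same environments.

**Remark 4.3.** It is enough to represent the original distance $U_\gamma$. Suppose that $K_\phi=K_\gamma$ for some $\phi$ in a finite class $\Phi_0$. Since $K_\beta\preceq K_\gamma$, we have $K_\beta=K_{G\phi}$ for a matrix with $\|G\|\le1$. Compose $\Phi_0$ with a $\rho$-net of such matrices, where $\rho\sqrt H\le1/4$, and keep the encoders that satisfy the norm bound. As $|\phi(x)|^2\le H$, the resulting class has $\varepsilon_\Phi\le3\rho\sqrt H$ and $\ln|\Phi|\le\ln|\Phi_0|+M^2\ln(3/\rho)$.

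We prove the theorem by following the three steps in turn.

### 4.1 Learning the distance

**Proposition 4.4.** With probability at least $1-\delta$, the output of step 1 satisfies $\|K_\phi-K_\beta\|_{\rm HS}\le\eta$, and the empirical means of $\phi(x)\phi(x)^\top$, $\phi(x)\phi(x')^\top$ and $\phi(x)r_x$ are within $\eta$ of their expectations in Frobenius norm.

*Proof.* Fix $\phi,\bar\phi\in\Phi$. The loss of $\phi$ with target encoder $\bar\phi$ is $(K_\phi(x,y)-Y)^2$, where $Y=K_0(x,y)+\beta K_{\bar\phi}(x',y')$. The two transitions are independent, so $\mathbb E[Y\mid x,y]=\bar K(x,y)$, where $\bar K=T_\beta K_{\bar\phi}$. All these quantities lie in $[-2,2]$.

Put $Z=(K_\phi-Y)^2-(\bar K-Y)^2$ and $e_\phi=\|K_\phi-\bar K\|_{\rm HS}$. Then $\mathbb EZ=e_\phi^2$, $|Z|\le16$ and $\mathbb EZ^2\le64e_\phi^2$. By Bernstein's inequality, outside an event of probability $2e^{-L}$,
$$|\hat{\mathbb E}Z-e_\phi^2|\le\sqrt{128}\,e_\phi\varepsilon_N+\tfrac{64}3\varepsilon_N^2\le\tfrac13e_\phi^2+118\,\varepsilon_N^2.$$
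Take a union bound over $(\phi,\bar\phi)$. For every target encoder, an empirical minimiser $\hat\phi$ then has $e_{\hat\phi}^2\le2\min_\phi e_\phi^2+354\varepsilon_N^2$, and so $e_{\hat\phi}\le\frac32\min_\phi e_\phi+19\varepsilon_N$.

Let $D_t=\|K_{\phi_t}-K_\beta\|_{\rm HS}$. By (2), $\|T_\beta K_{\phi_t}-K_\beta\|_{\rm HS}\le\beta\|P\|^2D_t\le D_t/4$. Therefore
$$D_{t+1}\le\tfrac14D_t+\tfrac32\big(\varepsilon_\Phi+\tfrac14D_t\big)+19\varepsilon_N=\tfrac58D_t+\tfrac32\varepsilon_\Phi+19\varepsilon_N.$$
Since $D_0\le4$, we get $D_t\le4(5/8)^t+4\varepsilon_\Phi+51\varepsilon_N$. This is at most $\eta$ for $t\ge3+2\ln N$.

Each of the three empirical means averages $N$ independent terms of norm at most $2$. Its expected deviation is at most $2/\sqrt N$. By McDiarmid's inequality, the deviation exceeds $(2+\sqrt8)\varepsilon_N\le5\varepsilon_N$ with probability at most $e^{-L}$. After a union bound over $\Phi$, the total failure probability is at most $(2|\Phi|^2+3|\Phi|)e^{-L}\le\delta$. ∎

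Some shortening of the discount is needed here. In the example of Section 3, take $\beta=\gamma$ and the two kernels $K_\gamma$ and $K_\gamma+\psi\otimes\psi$. Since $2\gamma\langle\psi,P\psi\rangle^2>\|\psi\|^4$, the second kernel is the best fit to its own target, and the iteration never leaves it.

For the rest of this section we work on the event of Proposition 4.4.

### 4.2 Spectral gaps give nearly invariant features

An accurate kernel can still contain weak, inaccurate features, and least squares treats weak and strong features alike. Step 2 removes the weak ones. Equation (2) then forces the span of the remainder to be nearly $P$-invariant.

Define $Jw=w^\top\chi\in L^2(\mu)$, and let $F$ be the range of $J$. Then $K_\chi=JJ^*$. The population versions of $\hat\Sigma,\hat A,\hat b$ are $\Sigma=J^*J$, $A=J^*PJ$ and $b=J^*r$. Each is within $\eta\le\tau/2$ of its estimate.

**Lemma 4.5.** We have $\Sigma\succeq\frac{q\tau}2I$ and
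$$K_\chi-\eta I\preceq K_\beta\preceq K_\chi+2\tau I. \tag{4}$$
Moreover, $\|\Pi_F^\perp P\Pi_F\|^2\le24C/q$.

*Proof.* The first claim follows from $\hat\Sigma\succeq q\tau I$. It implies $K_\chi\succeq\frac{q\tau}2\Pi_F$, because $JJ^*$ and $J^*J$ have the same non-zero eigenvalues. In the same way, the discarded coordinates have a second-moment matrix of norm at most $\tau+\eta$, so $0\preceq K_\phi-K_\chi\preceq(\tau+\eta)I$. Together with $\|K_\phi-K_\beta\|\le\eta$, this gives (4).

Now apply (4) on both sides of the inequality $K_\beta\succeq\beta PK_\beta P^*$:
$$K_\chi+2\tau I\succeq\beta P(K_\chi-\eta I)P^*\succeq\tfrac{\beta q\tau}2P\Pi_FP^*-\tfrac\eta4I.$$
Multiplying by $\Pi_F^\perp$ on the left and right removes $K_\chi$, and leaves $\frac{\beta q\tau}2\|\Pi_F^\perp P\Pi_F\|^2\le3\tau$. ∎

In function space, the linear part of step 3 is $\gamma\hat P$, where $\hat P:F\to F$ is defined by $\hat PJw=J\hat\Sigma^{-1}\hat Aw$.

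**Proposition 4.6.** We have $\sum_{t\ge0}\gamma^t\|\hat P^t\|\le2\sqrt CH$. In particular, step 3 converges to a unique fixed point.

*Proof.* The map $J\Sigma^{-1/2}$ is an isometry onto $F$. In these coordinates, $\Pi_FP|_F$ has matrix $B=\Sigma^{-1/2}A\Sigma^{-1/2}$, and $\hat P$ has matrix $\tilde\Sigma^{-1}\tilde A$, where
$$\tilde\Sigma=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2},\qquad\tilde A=\Sigma^{-1/2}\hat A\Sigma^{-1/2}.$$
Both $\|\tilde\Sigma-I\|$ and $\|\tilde A-B\|$ are at most $2\eta/(q\tau)\le1/q$. Hence $\|\tilde\Sigma^{-1}\|\le2$, and $\|\tilde\Sigma^{-1}\tilde A-B\|\le2(1+\sqrt C)/q$. With Lemma 4.5,
$$\|(\hat P-P)|_F\|\le\sqrt{24C/q}+\frac{4\sqrt C}q\le\frac1{2\sqrt CH}.$$
On $F$ we have $\hat P^t=P^t+\sum_{i<t}P^{t-1-i}(\hat P-P)\hat P^i$. Since $\|P^t\|\le\sqrt C$, the partial sums $\Gamma_n=\sum_{t\le n}\gamma^t\|\hat P^t\|$ satisfy $\Gamma_n\le\sqrt CH+\frac12\Gamma_n$. ∎

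The bound on $\tilde\Sigma^{-1}$ also shows that, for every vector $v$,
$$\|J\hat\Sigma^{-1}v\|\le2\,|\Sigma^{-1/2}v|. \tag{5}$$

### 4.3 From the short discount to the long one

It remains to show that the retained features express the value at discount $\gamma$.

**Proposition 4.7.** If $R\ge1$ and $V\otimes V\preceq R^2K_\beta$, then $\|\hat V-V\|\le13\,CHR\sqrt\tau$.

*Proof.* Let $g=(JJ^*+2\tau I)^{-1}V$, $w^\star=J^*g$ and $e=2\tau g$, so that $V=Jw^\star+e$. By (4), $\langle V,g\rangle^2\le R^2\langle g,K_\beta g\rangle\le R^2\langle V,g\rangle$. Thus
$$|w^\star|^2+\|e\|^2/(2\tau)=\langle V,g\rangle\le R^2.$$

Put $v=\hat b+\gamma\hat Aw^\star-\hat\Sigma w^\star$. By the Bellman equation, its population version is $J^*(e-\gamma Pe)$. The two differ by at most $\eta(1+2R)\le3\eta R$. Since $\|\Sigma^{-1/2}J^*\|\le1$ and $q\ge576$,
$$|\Sigma^{-1/2}v|\le2\sqrt C\,\|e\|+\frac{3\eta R}{\sqrt{q\tau/2}}\le3R\sqrt{C\tau}.$$
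The fixed-point equation gives $\hat V-Jw^\star=(I-\gamma\hat P)^{-1}J\hat\Sigma^{-1}v$. By Proposition 4.6 and (5), this has norm at most $12CHR\sqrt\tau$. Finally, $\|e\|\le R\sqrt{2\tau}\le CHR\sqrt\tau$. ∎

The next lemma supplies such an $R$ without any assumption on conditioning. It uses the Cayley–Hamilton theorem to extrapolate rewards, as Sekhari et al. (2021) do for low-rank transitions.

**Lemma 4.8.** We have $V\otimes V\preceq(4H\sqrt C)^{2m}K_\beta$.

*Proof.* The eigenvalues $\lambda_1,\dots,\lambda_m$ of $P|_S$ lie in the closed unit disc. The real polynomial $p(z)=\prod_i(1-\lambda_iz)=\sum_jp_jz^j$ therefore has $\sum_j|p_j|\le2^m$ and $|p(\gamma)|\ge H^{-m}$. By Cayley–Hamilton, $\sum_jp_jP^{t-j}r=0$ for $t\ge m$. Multiplying the two series,
$$p(\gamma)V=\sum_{t<m}\gamma^t\sum_{j\le t}p_jP^{t-j}r.$$
Hence $V=\sum_{i<m}c_iP^ir$ with $|c_i|\le(2H)^m$. For any $f$, Cauchy–Schwarz and (3) give
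$$\langle f,V\rangle^2\le\Big(\sum_{i<m}c_i^2\beta^{-i}\Big)\sum_{i<m}\beta^i\langle f,P^ir\rangle^2\le(2H)^{2m}(4C)^m\langle f,K_\beta f\rangle.\qquad∎$$

*Proof of Theorem 4.2.* Convergence is Proposition 4.6. The operator $K_\phi$ and the matrix $\mathbb E[\phi\phi^\top]$ have the same non-zero eigenvalues. By Weyl's inequality, the ordered eigenvalues of $\hat{\mathbb E}[\phi\phi^\top]$ and of $K_\beta$, padded with zeros, differ by at most $2\eta$.

(a) At most $m$ empirical eigenvalues exceed $2\eta$. One of the first $m+1$ intervals tried in step 2 therefore contains none, so $\tau\le2\eta q^m$. Apply Proposition 4.7 with the $R$ of Lemma 4.8.

(b) Every empirical eigenvalue is either at most $2\eta$ or at least $\Lambda-2\eta>2\eta q$. Thus $\tau=2\eta$. Since $V\in S$ and $\|V\|\le H$, we may take $R=H/\sqrt\Lambda$. This is at least $1$, because $\Lambda\le\operatorname{tr}K_\beta\le4/3$. ∎

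## 5 Control

The distance is defined by a single policy, but its features can support control when their span is rich enough. Let $\mathcal T$ be the Bellman optimality operator and $Q^\star$ its fixed point. We assume that
$$\mathcal TS\subseteq S,\qquad\text{and}\qquad\mu P^{\pi_1}\cdots P^{\pi_t}\le C\mu\ \text{ for all sequences of policies}. \tag{6}$$
The first condition concerns the environment and $\pi$, and places no restriction on $\Phi$. It holds, for example, if $\pi$ is constant on the classes of a bisimulation of the MDP, and $S$ contains the probability of moving to each class.

Write $s'$ for the next state. Replace step 3 by fitted Q-iteration:
$$w_{t+1}=\hat\Sigma^{-1}\hat g(w_t),\qquad\hat g(w)=\hat{\mathbb E}\big[\chi(x)\big(r_x+\gamma\max_aw^\top\chi(s',a)\big)\big].$$

**Theorem 5.1.** Assume (6). Define $\varepsilon_N$ with $L=\ln(6|\Phi|^2/\delta)+M\ln(3N)$, and suppose that $4\varepsilon_\Phi+52\varepsilon_N\le\eta\le\Lambda/(300C^2H^2)$. With probability at least $1-\delta$, for every $w_0$, the functions $Q_t=w_t^\top\chi$ satisfy
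$$\limsup_{t\to\infty}\|Q_t-Q^\star\|\le18\,CH^2\sqrt{\eta/\Lambda}.$$

*Proof.* The map $w\mapsto\phi(x)\max_aw^\top\phi(s',a)$ is positively homogeneous and $2$-Lipschitz. Add to the union bound of Proposition 4.4 its empirical means, for all $\phi\in\Phi$ and all $w$ in an $N^{-1/2}$-net of the unit ball of size at most $(3N)^M$. The deviation is then at most $9\varepsilon_N$ on the whole ball. Consequently $|\hat g(w)-J^*\mathcal TJw|\le\eta(1+|w|)$ for all $w$.

As in the proof of Theorem 4.2(b), $\tau=2\eta$ and $\Sigma\succeq(\Lambda-3\eta)I\succeq\frac\Lambda2I$. Put $\omega=2\sqrt{\eta/\Lambda}$, so that $3\omega CH\le\frac12$. By (4),
$$\Lambda\Pi_S\preceq K_\chi+4\eta I,\qquad\tfrac\Lambda2\Pi_F\preceq K_\beta+\eta I.$$
Hence $\|\Pi_F^\perp\Pi_S\|\le\omega$ and $\|\Pi_S^\perp\Pi_F\|\le\omega$.

For any $Q,Q'$ there is a policy $\pi'$ with $|\mathcal TQ-\mathcal TQ'|\le\gamma P^{\pi'}|Q-Q'|$ pointwise. So $\mathcal T$ is $\sqrt C$-Lipschitz, and $\|\mathcal TQ\|\le1+\sqrt C\|Q\|$. Comparing $\mathcal TQ_t$ with $\mathcal T\Pi_SQ_t\in S$ gives
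$$\|\Pi_F^\perp\mathcal TQ_t\|\le\omega\big(1+2\sqrt C\|Q_t\|\big).$$
Write $\Pi_F\mathcal TQ_t=Jw^\circ$. Then $|\hat g(w_t)-\hat\Sigma w^\circ|\le\eta(1+|w_t|+|w^\circ|)$. Using (5), $|w|\le\sqrt{2/\Lambda}\,\|Jw\|$ and $\Lambda\le2$,
$$\|Q_{t+1}-\Pi_F\mathcal TQ_t\|\le\omega^2\big(1+\|Q_t\|+\|\mathcal TQ_t\|\big)\le\omega\sqrt C\big(1+\|Q_t\|\big).$$
Thus $\|Q_{t+1}-\mathcal TQ_t\|\le3\omega\sqrt C(1+\|Q_t\|)$. Unrolling the pointwise inequality and using (6), the errors $E_t=\|Q_t-Q^\star\|$ satisfy
$$E_t\le\sqrt C\gamma^tE_0+3\omega C\sum_{i<t}\gamma^{t-1-i}(1+H+E_i).$$
Since $3\omega CH\le\frac12$, they are bounded, and $\limsup E_t\le6\omega CH(1+H)\le9\omega CH^2$. ∎

## 6 Lower bounds

Both lower bounds use one construction. States lie on a ladder whose upper levels are rarely sampled. Single transitions appear to drift upwards, which lets two different value functions explain the data. Actual trajectories climb at most one level and then descend, which keeps $C$ bounded.

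### 6.1 The ladder

Let $H\ge2$ be an integer. The levels are $\ell\in\{0,\dots,H\}$, with distribution $\nu(\ell)\propto2^{-\ell}$. Thus $\nu(0)\ge\frac12$ and $\nu(\ell)\le2^{-\ell}$. Put $\ell^-=\max(\ell-1,0)$. For $\lambda\in\mathbb C$, define $g_\lambda$ by
$$g_\lambda(0)=1,\qquad\tfrac23g_\lambda(\ell+1)+\tfrac13g_\lambda(\ell^-)=\lambda g_\lambda(\ell)\quad(\ell<H).$$
Each $g_\lambda(\ell)$ is a polynomial in $\lambda$. The increments $D_\ell=g_\lambda(\ell)-g_\lambda(\ell^-)$ satisfy $D_0=0$ and $D_{\ell+1}=\frac12D_\ell+\frac32(\lambda-1)g_\lambda(\ell)$. With $a=|\lambda-1|$, induction gives $|D_\ell|\le3a(1+3a)^{\ell-1}$ together with the first of the following bounds, and the second follows:
$$|g_\lambda(\ell)|\le(1+3a)^\ell,\qquad|\lambda g_\lambda(\ell)-g_\lambda(\ell^-)|\le4a(1+3a)^\ell. \tag{7}$$

**Latent states.** A latent state consists of a *label* $z=(\ell,u,r)$ and a *hidden part* $(\xi,h)$. Here $u\in\{\pm1\}^k$, $r\in\{0,1\}$ is the reward, $\xi\in\{\pm1\}$ and $h\in\{0,1\}$. Under $\mu$ the components are independent: $\ell\sim\nu$, the variables $u,r,\xi$ are uniform, and $h=1$ with probability $p=2^{-k}/3$.

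**Parameters.** We define two chains, indexed by $\theta\in\{0,1\}$, from the following data:

- real numbers $\lambda_j$ and real multiples $d_j$ of $g_{\lambda_j}$, for $j\le k$, such that $\Delta_j(\ell)=\lambda_jd_j(\ell)-d_j(\ell^-)$ satisfies $|\Delta_j|\le\frac1{2H}$;
- functions $\bar u_j(u,\xi)$ with $|\bar u_j|\le1-\frac1{2H}$;
- functions $\bar r_\theta(\ell,u,\xi)\in[0,1]$ and $\bar\xi_\theta(\ell)\in[-1,1]$.

**Transitions.** Consider two laws for $(\ell',u')$, each with independent coordinates.

- Under $\mathsf A$, defined for $\ell<H$, the level is $\ell+1$ with probability $\frac23$ and $\ell^-$ otherwise, and $u_j'$ has mean $\bar u_j$.
- Under $\mathsf B_\theta$, the level is $\ell^-$, and $u'_j$ has mean $\bar u_j+\theta\Delta_j(\ell)$.

Since $|\Delta_j|\le1-|\bar u_j|$, the shift at most doubles the probability of each value of $u_j'$. Hence $p\mathsf B_\theta\le\mathsf A$.

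A state with $h=1$ or $\ell=H$ draws $(\ell',u')$ from $\mathsf B_\theta$. Every other state draws it from $(\mathsf A-p\mathsf B_\theta)/(1-p)$. Then $r'$ and $\xi'$ are drawn independently with means $\bar r_\theta(\ell,u,\xi)$ and $\bar\xi_\theta(\ell')$, and $h'=1$.

Let $f_j=u_j+\theta d_j(\ell)$. Its next value has the same mean under $\mathsf A$ and $\mathsf B_\theta$, so at every latent state
$$Pf_j=\bar u_j+\theta\lambda_jd_j(\ell). \tag{8}$$

**Observed states.** The learner sees pairs $(z,i)$ with $i\in\{1,\dots,n\}$, where $n$ is a large multiple of $6\cdot2^k$. An *assignment* splits the indices of each label into four groups, one for each hidden part, with sizes proportional to $\mu$. A transition draws the next latent state and then a uniform index in its group. The family of problems consists of both values of $\theta$ and all assignments. Its members share $\mathcal X$, $r$ and $\mu(z,i)=\mu(z)/n$, and have the same MICo rank as their latent chains.

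**Lemma 6.1.** Every member of the family satisfies (1) with $C=48\cdot4^k$. Suppose that the value functions $V_0,V_1$ of the two chains depend only on the label, that $\|V_0-V_1\|>2\varepsilon$, and that
$$N\big(2^{-H}+\mathbb E_\mu|\bar r_1-\bar r_0|\big)\le\tfrac14.$$
Then, for large $n$, every estimator that knows the family and uses $N$ transitions has $\|\hat V-V\|>\varepsilon$ with probability greater than $\frac13$ on some member.

*Proof.* After one step $h=1$, so a trajectory never exceeds its initial level by more than one. Starting from $\mu$, the probability of level $\ell$ at any time is thus at most $\sum_{i\ge\ell^-}\nu(i)\le4\nu(\ell)$. Each latent state at that level has mass at least $\nu(\ell)2^{-k-2}p$. Indices are uniform within groups at all times. This proves (1).

Given $(z,\xi)$ with $\ell<H$, averaging over $h$ gives $(\ell',u')$ the law $\mathsf A$ for both values of $\theta$. The two laws of $(z,z')$ are therefore within total variation $2^{-H}+\mathbb E_\mu|\bar r_1-\bar r_0|$.

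Draw a random assignment by fixing one and permuting the indices of each label uniformly and independently. Before permuting, the $2N$ sampled states are distinct with probability tending to one as $n\to\infty$. On that event, given the latent states, the observed indices of each label are uniformly random distinct numbers. Up to $o(1)$ in total variation, the data are thus generated from the labels in a way that does not depend on $\theta$.

The two mixtures are consequently within total variation $\frac14+o(1)<\frac13$. An estimator with error at most $\varepsilon$ with probability $\frac23$ on every member would identify $\theta$ with that probability, which requires total variation at least $\frac13$. ∎

### 6.2 Value realisability

*Proof of Theorem 3.1.* Take $k=1$ and drop the index $j$. Put $y=u+\xi/8$ and $\kappa=1/\gamma-\gamma\le3/H$. Choose
$$\lambda=\frac1\gamma,\qquad d=\frac{e^{-6}}{16}g_\lambda,\qquad\bar u=\frac u\gamma-\kappa y,\qquad\bar r_\theta=\frac12+\frac y4,\qquad\bar\xi_\theta=8\theta d.$$
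Since $|\lambda-1|\le2/H$, (7) gives $|d|\le\frac1{16}$ and $|\Delta|\le\frac1{2H}$. Also $|\bar u|=|\gamma u-\kappa\xi/8|\le1-\frac1{2H}$. The parameters are therefore admissible, and $C=192$.

By (8) and the choice of $\bar\xi_\theta$,
$$Pr=\tfrac12+\tfrac14y,\qquad Py=Pf=f/\gamma-\kappa y.$$
The span of $1,r,y,f$ is $P$-invariant and contains every function of the binary reward, so $m\le4$. Substitution in the Bellman equation shows that
$$V_\theta=r+\frac{\gamma H}2+\frac f{4\kappa}.$$
This depends only on the label, so the whole family has just two value functions. At level zero they differ by $e^{-6}/(64\kappa)\ge e^{-6}H/192$. Since $\nu(0)\ge\frac12$, we get $\|V_1-V_0\|>2\cdot10^{-6}H$. Finally $\bar r_1=\bar r_0$, so Lemma 6.1 applies with $N=2^{H-2}$. ∎

In this family, $Pr$ depends on the hidden sign $\xi$, but that dependence cancels in $V$. The MICo distance retains the information that the value function loses.

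### 6.3 The dependence on the rank

**Theorem 6.2.** For every $m\ge4$ there is $c_m>0$ such that the following holds for all integers $H\ge12m$. There is a finite family of problems with MICo rank at most $m$ and $C=3\cdot4^m$, sharing the same known $\mathcal X$, $\mu$ and $r$, and a class $\Phi$ of two encoders with $\varepsilon_\Phi=0$ on every member. Every estimator using at most $c_mH^{m-3}$ transitions has $\|\hat V-V\|>c_mH$ with probability greater than $\frac13$ on some member.

*Proof.* Take $k=m-2$ and $c=(8k2^ke^{3k})^{-1}$. Choose $\bar\xi_\theta=0$ and
$$\lambda_j=1-\frac jH,\qquad d_j=c(-1)^{j-1}\binom{k-1}{j-1}g_{\lambda_j},\qquad\bar u_j=\lambda_ju_j,\qquad\bar r_\theta=\frac12+\frac1{4k}\sum_jf_j.$$
By (7), $|d_j|\le\frac1{8k}$ and $|\Delta_j|\le\frac1{2H}$, so the parameters are admissible.

Equation (8) reads $Pf_j=\lambda_jf_j$, and $Pr=\bar r_\theta$. Hence $S\subseteq\operatorname{span}\{1,r,f_1,\dots,f_k\}$, and the rank is at most $m$. For each $\theta$, every $P^tr$ is a function of the label that does not depend on the assignment, so $K_\beta$ is determined by $\theta$ and the labels. Let $\Phi$ contain one embedding for each $\theta$.

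Since $1-\gamma\lambda_j=(1+\gamma j)/H$,
$$V_\theta=r+\frac{\gamma H}2+\frac{\gamma H}{4k}\sum_j\frac{f_j}{1+\gamma j}.$$
Using $(1+\gamma j)^{-1}=\int_0^1t^{\gamma j}\,dt$ and $\gamma\ge\frac12$, at level zero we have
$$V_1-V_0=\frac{c\gamma H}{4k}\int_0^1t^\gamma(1-t^\gamma)^{k-1}dt\ \ge\ \frac{cH}{8k}\int_0^1t(1-\sqrt t)^{k-1}dt.$$
So $\|V_1-V_0\|/H$ is bounded below by a positive constant depending only on $m$.

On the other hand, $\bar r_1-\bar r_0$ is $c/(4k)$ times a finite difference of $\lambda\mapsto g_\lambda(\ell)$, of order $k-1$ and step $1/H$, taken within $[\frac{11}{12},1]$. By (7), this polynomial is bounded by $(3/2)^\ell$ on the disc $|\lambda-1|\le\frac16$. Cauchy's estimate for its derivative of order $k-1$ gives
$$|\bar r_1-\bar r_0|\le(k-1)!\,(12/H)^{k-1}(3/2)^\ell.$$
As $\sum_\ell\nu(\ell)(3/2)^\ell\le4$, we obtain $2^{-H}+\mathbb E_\mu|\bar r_1-\bar r_0|=O_m(H^{3-m})$. Lemma 6.1 completes the proof. ∎

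For these values of $C$, $|\Phi|$ and the accuracy, Theorem 4.2 uses $O_m(H^{8m})$ transitions. The optimal exponent of $H$ therefore lies between $m-3$ and $8m$.

## 7 Related Work

The MICo distance and loss are due to Castro et al. (2021), and the kernel form to Castro et al. (2023). The closest result on behavioural distances is that of Pavse et al. (2025), who show that features solving the kernel equation exactly make least-squares policy evaluation stable. They note that learning those features may itself diverge. Theorem 4.2 covers the learning stage as well, with finite data and an approximate class.

The space $S$ is a Krylov space (Petrik, 2007). Ghosh and Bellemare (2020) show that nearly invariant subspaces are stable for TD, and suggest learning Krylov features by predicting future rewards. Proposition 4.6 is a stability result of that kind. Truncating the solution of a Lyapunov equation such as (2) goes back to balanced model reduction (Moore, 1981). Sekhari et al. (2021) obtain upper and lower bounds exponential in the rank for online agnostic RL with low-rank transitions. Their method needs multi-step trajectories, whereas ours uses isolated transitions and allows $P$ to have any rank.

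Guarantees for fitted value iteration usually rely on Bellman completeness (Munos and Szepesvári, 2008). Chang et al. (2022) learn complete features, using a second function class for the expected next features when transitions are stochastic. Xie and Jiang (2021) need only value realisability, but require each transition distribution to be dominated by a multiple of the data distribution, which is stronger than (1). Van der Laan and Kallus (2026) avoid completeness by modelling the occupancy ratio. Like theirs, our assumption asks the class to contain one particular object, so it survives enlarging the class. Our object depends only on the behaviour of rewards.

That value realisability and concentrability can be insufficient is due to Foster et al. (2022) and Jia et al. (2024). We take from them the device of hiding state types among many indistinguishable copies. The new content of Theorem 3.1 is that hardness persists under the environmental assumptions of Theorem 4.2, with constant rank, constant $C$ and known rewards.

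## 8 Conclusion

At bounded rank and under concentrability, the ability to represent the MICo distance is exponentially more useful than the ability to represent the value function, and the MICo loss with a linear head attains this gain. The independent coupling enters in three ways. It makes the regression targets unbiased, it makes the span of the features independent of the discount, and it yields the Lyapunov equation that turns a spectral gap into a stability guarantee.

We have not optimised the rate $\varepsilon^{-4}$ or the constant in the exponent. The results do not cover the angular parametrisation, gradient-based training, or control without condition (6).
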